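# The Computational Price of Latent Heterogeneity in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent heterogeneous bandit of Chen, Chen, Jing and Liu (2025), each customer belongs to an unobserved group drawn from a logistic model, and each group has its own linear reward. Regret of order $\sqrt T$ is possible with unlimited computation, but their efficient algorithm is analyzed from initial estimates that are already close to the truth. We study what polynomial-time policies can achieve without such a start. For two groups and diverse arm features, we give a policy with regret $\widetilde O(T^{3/4})$ against the Bayes oracle, up to polynomial factors in the problem size. It needs no initial estimate and no separation between the groups.

We then show that the exponent $3/4$ is optimal, unless worst-case lattice problems have polynomial-time quantum algorithms. This barrier is present even when group membership is almost deterministic and the signal-to-noise ratio is large. With five or more groups, the same assumption excludes every exponent below $1$. Latent heterogeneity therefore leaves the minimax regret exponent unchanged, but raises the exponent that can be attained efficiently.

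*Keywords*: Contextual bandits; Mixtures of experts; Computational–statistical gaps; Defensive forecasting; Learning with errors

## 1 Introduction

Customers with similar profiles often respond differently to the same offer. Chen et al. (2025) model this in a sequential decision problem. A customer with features $z$ falls into one of two hidden groups with logistic probabilities, and an offer with features $x$ earns $x^\top\beta_1$ or $x^\top\beta_2$ plus noise. The platform sees the reward and never the group. They give a phased EM algorithm with a regret bound of order $\sqrt T$. They also identify a stochastic barrier: when membership is random, every policy falls linearly behind an oracle that sees the realized groups.

Their guarantee assumes initial estimates within a small constant of the true parameters, well-separated groups, and membership probabilities bounded away from zero. It thus describes a platform that has already roughly discovered its customer segments. This leaves a basic question: *how much does it cost an efficient policy to discover them?*

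Statistically, discovery is cheap, because searching over all parameters gives $\sqrt T$ regret. We show that the answer changes in polynomial time. The table lists the best exponent of $T$ in a regret bound whose prefactor may be any polynomial in the problem size. The polynomial-time lower bounds for two or more groups assume the hardness of lattice problems.

| Number of groups | Unlimited computation | Polynomial time |
|---|---|---|
| 1 | 1/2 | 1/2 |
| 2 | 1/2 | **3/4** |
| 3 or 4 | 1/2 | at least 3/4 |
| 5 or more | 1/2 | **1** |

We make three contributions. First, we give a polynomial-time policy with regret $\widetilde O(T^{3/4})$ for two groups. The reward vectors need not be individually estimable. We instead compute a list containing a pair for which the *product* of the two estimation errors is of order $T^{-1/2}$, and we show that this suffices for prediction.

Second, we prove a matching lower bound. It applies to every polynomial-time policy, whether or not the policy fits the model. In the hard instances the stochastic barrier is exponentially small, so the computational barrier is a separate phenomenon.

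Third, we show that the number of groups matters. Chen et al. (2025, Remark 1) regard additional groups as a routine extension of their method. Without an initial estimate, five groups already exclude every polynomial rate of learning.

### 1.1 Related Works

**Contextual bandits.** Linear bandits admit efficient $\widetilde O(\sqrt T)$ regret (Abbasi-Yadkori et al., 2011). Inverse gap weighting reduces general contextual bandits to online regression (Abe and Long, 1999; Foster and Rakhlin, 2020). We use that reduction, and our work lies in constructing the regression algorithm. Our condition on the arm features is a third-degree analogue of covariate diversity (Bastani et al., 2021).

**Learning with latent groups.** The reward model is a mixture of experts (Jacobs et al., 1991). Global algorithmic guarantees are known for Gaussian inputs (Makkuva et al., 2019) and for well-separated Gaussian clusters (Candocia et al., 2026). Here the contexts may be adaptive, and $z$ may depend arbitrarily on $x$. The quadratic identity behind our algorithm is classical and appears in switched and mixed regression (Vidal et al., 2003; Chen, Yi and Caramanis, 2014).

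**Calibrated forecasting.** Our forecaster follows the defensive forecasting template (Vovk et al., 2005; Foster and Hart, 2021). Farina and Perdomo (2026) use it to forecast moments, and describe the gradient inner loop that we use. Monotonicity converts calibration into accuracy for generalized linear models (Kalai and Sastry, 2009; Gopalan et al., 2023). We need such a conversion when the two values between which the logistic function interpolates are themselves unknown functions.

**Computational barriers.** Sparse mixed regression exhibits gaps in the dependence on sparsity (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). A polynomial prefactor absorbs those gaps, whereas ours is in the exponent of $T$. Our reductions start from Gaussian pancakes (Diakonikolas et al., 2017; Bruna et al., 2021). Related reductions treat halfspaces with adversarial or Massart noise (Tiegel, 2023; Diakonikolas et al., 2022). Our instances must instead follow a correctly specified parametric model with Gaussian noise.

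### 1.2 Notations and Organization

We write $\|\cdot\|$ for the Euclidean norm, and $a\lesssim b$ if $a\le Cb$ for a constant $C$. Linear, quadratic and cubic forms are identified with vectors, symmetric matrices and symmetric tensors. The norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ refer to these arrays, and products of forms are pointwise. Throughout, $T\ge3$.

Section 2 states the problem, Section 3 gives the policy, and Section 4 states the results. Section 5 discusses what remains open. The proofs are in the supplementary materials.

## 2 Problem Formulation

### 2.1 Latent Heterogeneous Linear Bandits

Customer $i\in[T]$ arrives with a context $(x_{i,1},\dots,x_{i,K},z_i)$. All these vectors have dimension at most $d$, and their law may depend on the history $\mathcal F_{i-1}$. The platform selects an arm $k_i$, and we write $x_i=x_{i,k_i}$. Given the history, the context and the arm,

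$$
\Pr(g_i=g)\propto\exp(z_i^\top\theta_g)\quad(g\in[G]),\qquad y_i=x_i^\top\beta_{g_i}+\epsilon_i,
$$

where $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent noise. Only $y_i$ is observed. For $G=2$, put $\theta=\theta_1-\theta_2$, so that group 1 has probability $p(z_i^\top\theta)$ with $p(w)=1/(1+e^{-w})$.

### 2.2 Three Types of Regrets

Let $m(x,z)$ be the conditional mean reward. The *Bayes regret* is

$$
\mathrm{Reg}(T)=\mathbb E\sum_{i=1}^T\Big[\max_k m(x_{i,k},z_i)-m(x_i,z_i)\Big].
$$

Chen et al. (2025) use two other benchmarks. Their *regular regret* $\widetilde{\mathrm{Reg}}$ compares with the best arm for the most probable group $\tilde g_i$. Their *strong regret* $\mathrm{Reg}^*$ compares with the best arm for the realized group. The Bayes oracle is the best rule that does not see $g_i$. Hence, when $|x^\top\beta_g|\le1$,

$$
\widetilde{\mathrm{Reg}}(T)\le \mathrm{Reg}(T)\le \mathrm{Reg}^*(T)\le \widetilde{\mathrm{Reg}}(T)+2\sum_i\Pr(g_i\ne\tilde g_i). \tag{1}
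$$

The first gap can be linear. With arms $\pm1$, $\beta_1=0.1$, $\beta_2=-1$ and $\Pr(g_i=1)=0.6$, the regular oracle earns $-0.34$ per round and the Bayes oracle earns $0.34$. Our upper bound is for the Bayes regret, and our lower bounds hold for all three regrets.

## 3 Learning and Decision from a Cold Start

In this section $G=2$. The policy is given $T$, $\sigma$, a bound $B$ on $\|\theta\|$, and the diversity parameter $\lambda$ of Section 4. Set

$$
L=B+2\log(2T),\qquad D=d^3\log T,\qquad \mathcal E=L\sqrt{DT/\lambda}.
$$

### 3.1 Phased Learning and Randomized Decisions

A *candidate* is a tuple $(\hat\beta_1,\hat\beta_2,r_1,r_2)$ with $\|\hat\beta_g\|\le1$ and radii $r_g\in\{2^j/T:j\ge0\}\cap(0,4]$. It is *valid* if $\|\hat\beta_g-\beta_g\|\le r_g$ for both $g$. The policy runs one forecaster per candidate and aggregates their predictions.

**Algorithm 1 (Phased learning).** Put $\gamma=\sqrt{KT/\mathcal E}$. In episodes $j=0,1,\dots$ of length $2^j$, stopping at time $T$:

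1. Obtain a list of pairs $(\hat\beta_1,\hat\beta_2)$ by applying Algorithm 3 to the record of the previous episode's base forecaster. For $j=0$, use the list $\{(0,0)\}$. Form candidates by attaching all possible radii.
2. Start a fresh copy of Algorithm 2 for each candidate, and one more as the *base forecaster*.
3. For customer $i$ and arm $k$, let $\hat m_{i,k}$ be the weighted average of the candidates' predictions. A candidate's weight is proportional to $e^{-\Lambda/20}$, where $\Lambda$ is its total squared error on the rewards seen in this episode.
4. Let $\hat k$ maximize $\hat m_{i,k}$. Play each $k\ne\hat k$ with probability $1/\{K+\gamma(\hat m_{i,\hat k}-\hat m_{i,k})\}$, and $\hat k$ otherwise. Update all forecasters, and return to step 3 for the next customer.

### 3.2 Forecasting Two Moments

Let $m^{(2)}=\mathbb E[y^2-\sigma^2\mid x,z]$, $S=x^\top(\beta_1+\beta_2)$ and $P=(x^\top\beta_1)(x^\top\beta_2)$. Both group rewards are roots of $t^2-St+P$. Therefore, whatever the membership probability,

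$$
m^{(2)}-Sm+P=0. \tag{2}
$$

A forecast $h=(h_1,h_2)\in[-1,1]^2$ is a guess for $(m,m^{(2)})$. Define

$$
a=x^\top\beta_1-h_1,\qquad b=x^\top\beta_2-h_1,\qquad v=h_2-h_1^2,\qquad w=z^\top\theta.
$$

The forecast violates (2) by the amount

$$
A=h_2-Sh_1+P=v+ab. \tag{3}
$$

If $A=0$ and $v>0$, then $h_1=m$ exactly when $e^w=v/a^2=b^2/v$. So a good estimate of *either* $a$ or $b$ reveals the logit implied by the forecast. A candidate uses whichever has the smaller relative error. Put

$$
\hat a=x^\top\hat\beta_1-h_1,\quad \hat b=x^\top\hat\beta_2-h_1,\quad R=\max\Big\{\frac{|\hat a|}{r_1},\frac{|\hat b|}{r_2}\Big\},\quad \iota=\mathbf 1\{R>2,\ v>r_1r_2\}.
$$

If $\iota=1$, let $\hat w=\log(v/\hat a^2)$ when $R=|\hat a|/r_1$, and $\hat w=\log(\hat b^2/v)$ otherwise. If $\iota=0$, let $\hat w=0$. The base forecaster always uses $\iota=0$. In all cases $|\hat w|\le2\log(2T)$, so $|w-\hat w|\le L$. The feature vector

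$$
\phi(x,z,h)=\tfrac1{13}\,(1,\ h_1,\ h_2,\ \iota,\ \iota h_1,\ \iota\hat w/L)\otimes(1,x,z)^{\otimes3}
$$

has dimension $O(d^3)$ and norm at most one.

**Algorithm 2 (Moment forecaster).** Start with $V=I$ and a two-column matrix $W=0$.

1. Given $(x,z)$, let $F(h)=W^\top(V+\phi\phi^\top)^{-1}\phi$, where $\phi=\phi(x,z,h)$. Starting from $h=0$, generate $T^4$ iterates by
$$h\leftarrow\Pi_{[-1,1]^2}\Big(h+\frac{F(h)}{T^2(1+\|W\|_F)}\Big),$$
where $\Pi$ denotes projection. Predict the average of their first coordinates.
2. For the played $(x,z)$, draw one iterate $h$ uniformly, independently of the reward $y$. Record $(x,h)$. With $\Delta=(y,y^2-\sigma^2)-h$, update $V\leftarrow V+\phi\phi^\top$ and $W\leftarrow W+\phi\Delta^\top$.

### 3.3 Constructing the Candidates

Let $\|\cdot\|_*$ be the root mean square over a record of pairs $(x,h)$. We will show that $\|A\|_*$ is small. This is an approximate linear equation in the forms $(S,P)$, and it can have many solutions. Algorithm 3 finds a center $\beta_0$ such that, once one coordinate of $S$ is fixed, all solutions nearly agree on $P-\beta_0S+\beta_0^2$. At the truth this form equals $(\beta_1-\beta_0)(\beta_2-\beta_0)$, which can be approximately factored.

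**Algorithm 3 (Candidate list).**

1. Find a unit linear form $\ell_0$ and a quadratic form $P_0$ minimizing $\|h_1\ell_0-P_0\|_*$.
2. Write $x'$ for the projection of $x$ onto $\ell_0^\perp$. Define the linear form $\beta_0$ by $P_0(x)-P_0(x')=\ell_0(x)\beta_0(x)$.
3. For each $\mu\in[-2,2]\cap T^{-1}\mathbb Z$, find a linear form $S_\mu$ and a quadratic form $P_\mu$ minimizing $\|h_2-h_1S_\mu+P_\mu\|_*$ subject to $\langle S_\mu,\ell_0\rangle=\mu$.
4. Let $E_\mu$ be spanned by the two eigenvectors of $M_\mu=P_\mu-\beta_0S_\mu+\beta_0^2$ with the largest absolute eigenvalues. In dimension one, use the whole space.
5. For each $\mu$, list all pairs $(\Pi_{E_\mu^\perp}\beta_0+s_1,\ \Pi_{E_\mu^\perp}\beta_0+s_2)$, with $s_1,s_2$ in a $1/T$-net of the unit ball of $E_\mu$. Project every listed vector onto the unit ball.

Each step is a least-squares problem, an eigenvector computation or an enumeration. The list has $O(T^5)$ pairs. Algorithm 1 thus runs in time polynomial in $T$, $d$ and $K$, although the polynomial is too large for practical use.

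## 4 Theoretical Analysis

We use two conditions.

**(C1)** $\|x_{i,k}\|,\|z_i\|,\|\beta_g\|,\sigma\le1$, and $\|\theta_g-\theta_{g'}\|\le B$ for all $g,g'$, where $B\ge1$.

**(C2)** There is $\lambda\in(0,1]$ such that, for every $i$ and every cubic form $q$,
$$\mathbb E\big[\min_k q(x_{i,k})^2\,\big|\,\mathcal F_{i-1}\big]\ge\lambda\|q\|_F^2 .$$

**Remark 1.** Condition (C2) does not restrict $z_i$, and it does not require diversity within either group. For example, let an adversary choose arm features of norm at most $1/2$. Perturb their coordinates independently and uniformly in $[-\varsigma/\sqrt d,\varsigma/\sqrt d]$, where $\varsigma\le1/2$. Lemma 11 gives $\mathbb E q^2\gtrsim\varsigma^6d^{-3}\|q\|_F^2$. For log-concave laws, $\Pr(|q|\le t\sqrt{\mathbb Eq^2})\lesssim t^{1/3}$ (Carbery and Wright, 2001). A union bound over the arms then gives $\lambda\gtrsim\varsigma^6d^{-3}K^{-6}$.

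### 4.1 Learning Performance

**Theorem 1.** *Let $G=2$ and assume (C1) and (C2). In episode $j\ge1$ of Algorithm 1, with $N=2^j$,*

$$
\mathbb E\min_{\rm list}\ \|\hat\beta_1-\beta_1\|\,\|\hat\beta_2-\beta_2\|\lesssim\sqrt{\frac{D}{\lambda N}}, \tag{4}
$$

*and*

$$
\mathbb E\sum_{i\text{ in episode }j}\big(\hat m_{i,k_i}-m(x_i,z_i)\big)^2\lesssim L\sqrt{\frac{DN}{\lambda}}. \tag{5}
$$

The product in (4) covers both ways in which the model can degenerate. If the groups nearly coincide, both errors may be of order $N^{-1/4}$. If one group is very rare, its error may be constant, but then the other error is of order $N^{-1/2}$.

### 4.2 Regret Analysis

**Theorem 2.** *Let $G=2$ and assume (C1) and (C2). Algorithm 1 satisfies*

$$
\mathrm{Reg}(T)\lesssim\sqrt{K(B+\log T)}\,\Big(\frac{\log T}{\lambda}\Big)^{1/4}(dT)^{3/4}.
$$

For the lower bounds, let $u\in\mathbb R^n$ be a unit vector. The *pancake distribution* $\mathcal P_{u,\varepsilon}$ has density proportional to

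$$
e^{-\|X\|^2/2}\sum_{j\in\mathbb Z}\exp\Big\{-\pi\big(j-\sqrt{2n/\pi}\;u^\top X\big)^2/\varepsilon^2\Big\}.
$$

**(H)** For every constant $C>0$ and $\varepsilon=n^{-C}$, no randomized polynomial-time algorithm distinguishes, with success probability $1-o(1)$, samples from $\mathcal N(0,I_n)$ from samples from $\mathcal P_{u,\varepsilon}$ with a uniformly random $u$.

Up to scaling, this is the homogeneous continuous learning with errors problem with parameters $2\sqrt n$ and $\varepsilon$. Bruna et al. (2021, Section 4) show that an efficient distinguisher would give polynomial-time quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

Call a policy *efficient* if it is given $(T,d,K,B,\lambda,\sigma)$ and runs in time polynomial in $T,d,K,B$ and $1/\lambda$. As usual for continuous problems, real numbers carry polynomially many bits, and we suppress rounding errors.

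**Theorem 3.** *Assume (H). Fix an efficient policy and an integer $\kappa\ge4$, and let $T=n^\kappa$. For infinitely many $n$, there is an instance with i.i.d. contexts satisfying (C1) and (C2), with*
$$G=K=2,\qquad d=n^2+1,\qquad B=8n^4,\qquad\lambda=n^{-7},$$
*on which all three regrets are at least $T^{3/4}/(20d^3)$.*

**Theorem 4.** *The statement of Theorem 3 also holds with*
$$G=5,\qquad K=2,\qquad d=4n^2+2n+1,\qquad B=n^{12},\qquad\lambda=1,$$
*and the lower bound $T/(20\sqrt d)$.*

Since $\kappa$ is arbitrary, no polynomial prefactor can compensate for a smaller exponent. Let $\alpha_G$ be the infimum of those $\alpha$ for which some efficient policy and constant $C$ guarantee $\mathrm{Reg}(T)\le C(dKB/\lambda)^CT^\alpha$ on all $G$-group instances satisfying (C1) and (C2).

**Corollary 5.** *Under (H), $\alpha_1=1/2$, $\alpha_2=3/4$, $\alpha_3,\alpha_4\ge3/4$, and $\alpha_G=1$ for $G\ge5$. Without the efficiency requirement, the exponent is $1/2$ for every $G$.*

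**Remark 2.** In the instances of Theorem 3, $\Pr(g_i\ne\tilde g_i)\le e^{-\Omega(n)}$. The squared signal-to-noise ratio $\mathbb E(x^\top(\beta_1-\beta_2))^2/\sigma^2$ is at least of order $n^2$. Moreover $\beta_2=0$, so the task is only to find a responsive segment among unresponsive customers. The theorem does not contradict Chen et al. (2025), who assume a good initial estimate and logits bounded by a constant. In Theorem 4 the reward vectors are known and some are repeated, so the difficulty lies entirely in the membership model.

## 5 Conclusion

With two latent groups and diverse arm features, the optimal regret exponent is $1/2$ with unlimited computation and, under (H), $3/4$ in polynomial time. With five groups the polynomial-time exponent is $1$. An efficient guarantee of order $\sqrt T$ must therefore rest on further structure or information.

Several questions remain. Our upper bound is polynomial in $d$ and does not exploit sparsity. We do not know whether $3/4$ is attainable without (C2), or what the exponent is when the logits are bounded by a constant. The cases $G=3,4$ are also open. They contain the problem of learning an intersection of two halfspaces with inverse-polynomial margin; see Alman et al. (2026) for recent work on such intersections.

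## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Alman, J., Patel, S., and Servedio, R. (2026). Learning functions of halfspaces. *STOC*.

Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. *COLT*.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*.

Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. *STOC*.

Candocia, A., Varma, A., and Davenport, M. (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.

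Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*.

Chen, E., Chen, X., Jing, W., and Liu, X. (2025). High-dimensional linear bandits under stochastic latent heterogeneity. arXiv:2502.00423.

Chen, Y., Yi, X., and Caramanis, C. (2014). A convex formulation for mixed regression with two components: Minimax optimal rates. *COLT*.

Diakonikolas, I., Kane, D., Manurangsi, P., and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Fan, J., Liu, H., Wang, Z., and Yang, Z. (2018). Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

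Farina, G. and Perdomo, J. C. (2026). Defensive generation. arXiv:2602.21390.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Foster, D. P. and Hart, S. (2021). Forecast hedging and calibration. *Journal of Political Economy*.

Gopalan, P., Hu, L., Kim, M., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.

Jacobs, R., Jordan, M., Nowlan, S., and Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Computation*.

Juditsky, A., Rigollet, P., and Tsybakov, A. (2008). Learning by mirror averaging. *Annals of Statistics*.

Kalai, A. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. *COLT*.

Makkuva, A., Viswanath, P., Kannan, S., and Oh, S. (2019). Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. *ICML*.

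Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*.

Tropp, J. (2011). User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01.

Vidal, R., Soatto, S., Ma, Y., and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. *CDC*.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

# Supplementary Materials

## A Proof of Theorem 1

We use four lemmas, proved in Section C. Sums run over the rounds of an episode, and all quantities refer to the played arm and the sampled forecast. Lemmas 6 and 9 hold conditionally on the history at the start of the episode.

**Lemma 6 (Calibration).** *Run Algorithm 2 for at most $T$ rounds. For a fixed two-column matrix $\Omega$, put $Q=\Omega^\top\phi$. Then*
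$$\mathbb E\sum\big\langle(m,m^{(2)})-h,\ Q\big\rangle\lesssim\sqrt{D\Big(\|\Omega\|_F^2+\mathbb E\sum\|Q\|^2\Big)}.$$

**Lemma 7 (From calibration to accuracy).** *For a valid candidate, put $\tau=r_1r_2$, $f=m-h_1$ and*
$$\psi=(1-\iota)(a+b)+\iota(a-b)(w-\hat w).$$
*Then $f^2\le f\psi+CL(\tau+A^2/\tau)$ at every $(x,z,h)$.*

**Lemma 8 (Candidate list).** *Suppose that $\|q\|_*^2\ge\frac\lambda2\|q\|_F^2$ for all cubic forms $q$. Then Algorithm 3 lists a pair with*
$$\|\hat\beta_1-\beta_1\|\,\|\hat\beta_2-\beta_2\|\lesssim(\|A\|_*+1/T)/\sqrt\lambda.$$

**Lemma 9 (Aggregation).** *Let $\hat m$ aggregate $M$ online predictors $\hat m^{1},\dots,\hat m^{M}$ with values in $[-1,1]$, as in step 3 of Algorithm 1. For every $l$,*
$$\mathbb E\sum(\hat m-m)^2\le\mathbb E\sum(\hat m^{l}-m)^2+20\log M.$$

**STEP 1. Every forecaster nearly satisfies (2).** Take $Q=A\cdot(S,-1)$. Its entries are polynomials of degree at most three in $x$, with coefficients affine in $h$. Hence $Q=\Omega^\top\phi$ with $\|\Omega\|_F\lesssim1$. By (2) and (3),
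$$\big\langle(m,m^{(2)})-h,\ Q\big\rangle=A^2,\qquad\|Q\|^2\le5A^2.$$
Lemma 6 gives $\mathbb E\sum A^2\lesssim\sqrt{D(1+\mathbb E\sum A^2)}$, and therefore

$$
\mathbb E\sum A^2\lesssim D. \tag{6}
$$

**STEP 2. Proof of (4).** We use the adapted matrix Chernoff bound (Tropp, 2011, Theorem 3.1). Suppose that $N'$ adapted positive semidefinite matrices of order $d'$ have norm at most one and conditional means at least $\lambda I$. Then their average is at least $\lambda I/2$, except with probability at most $d'e^{-\lambda N'/8}$.

Apply this on the space of symmetric tensors to $x_i^{\otimes3}(x_i^{\otimes3})^\top$, over the $N/2$ rounds of the previous episode. Condition (C2) bounds the conditional means, however the arms are chosen. So the hypothesis of Lemma 8 fails with probability at most
$$\min\{1,\ d^3e^{-\lambda N/16}\}\le4\sqrt{d^3/(\lambda N)}.$$
On that event the product of errors is at most $4$. By (6) for the base forecaster, $\mathbb E\|A\|_*\lesssim\sqrt{D/N}$. Lemma 8 now gives (4).

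**STEP 3. Proof of (5).** We may assume $N\ge D$, since otherwise the trivial bound $4N$ suffices. Condition on the history at the start of the episode. Take a listed pair with the smallest product of errors, and call this product $\zeta$.

The smallest valid radii for this pair have product at most $4\zeta+C/T$. If necessary, double the radii one at a time until their product is at least $\sqrt{D/N}$. This is possible because the largest available radius is at least $2$. We obtain a valid candidate with
$$\sqrt{D/N}\le\tau\lesssim\sqrt{D/N}+\zeta.$$

The function $\psi$ of this candidate is linear in $\phi$, with coefficient norm $O(L)$, and $|\psi|\lesssim L$. Lemma 6 with $Q=(\psi,0)$ gives $\mathbb E\sum f\psi\lesssim L\sqrt{DN}$. By Lemma 7 and (6),
$$\mathbb E\sum f^2\lesssim L\big(\sqrt{DN}+N\tau+D/\tau\big)\lesssim L\big(\sqrt{DN}+N\zeta\big).$$
The candidate predicts the conditional mean of $h_1$, so by Jensen's inequality its squared error obeys the same bound. Aggregation adds $O(\log T)$ by Lemma 9. Taking expectations and applying (4) proves (5). ∎

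## B Proof for the Regret Results

### B.1 Proof for the Regret Upper Bound

Foster and Rakhlin (2020, Lemma 3) show that the probabilities $\pi_k$ in step 4 satisfy, for any true means $m_k$,
$$\sum_k\pi_k\big(\max_{k'}m_{k'}-m_k\big)\le\frac{2K}{\gamma}+\frac\gamma4\sum_k\pi_k(\hat m_k-m_k)^2. \tag{7}$$
Summing (5) over episodes bounds the total squared error by $C\mathcal E$. Hence
$$\mathrm{Reg}(T)\lesssim KT/\gamma+\gamma\mathcal E\lesssim\sqrt{KT\mathcal E},$$
which is Theorem 2. ∎

### B.2 A Common Reduction

From now on $n$ is large, $T=n^\kappa$, and constants may depend on $\kappa$. Completing the square shows that $X\sim\mathcal P_{u,\varepsilon}$ has the form
$$X=tu+Z,\qquad t=\delta J+\nu Z_0.$$
Here $Z$ is standard normal on $u^\perp$, $Z_0\sim\mathcal N(0,1)$, and $J$ is an integer. The three are independent, and
$$\Pr(J=j)\propto e^{-\pi j^2/(4n+\varepsilon^2)},\qquad\delta=\frac{\sqrt{8\pi n}}{4n+\varepsilon^2},\qquad\nu=\frac{\varepsilon}{\sqrt{4n+\varepsilon^2}}.$$
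In particular, $n^{-1/2}\le\delta\le2n^{-1/2}$ and $\Pr(J=0)=(1+o(1))/(2\sqrt n)$. The moments of $t$ converge to those of $\mathcal N(0,1)$, by convergence of Riemann sums.

Both reductions multiply $X$ by a random scalar, and then add a small shift that encodes a sign $\xi$. The multiplication blurs every pancake except the one through the origin. On that pancake, $\xi$ can be read by anyone who knows $u$. Elsewhere it is nearly erased.

**Lemma 10.** *Suppose that an efficient randomized map turns one or two samples into a triple $(c,y,\xi)$. Here $c$ is a context with arm features $\pm x$, $y$ is real, and $\xi\in\{\pm1\}$. Let $\eta>0$ and let $\varepsilon$ be a fixed inverse power of $n$. Assume the following.*

*(a) For Gaussian samples, $\mathbb E\,|\mathbb E[\xi\mid c]|=O(n^{-2})$.*

*For samples from $\mathcal P_{u,\varepsilon}$ with $|u_1|\ge1/n$, assume there are a random variable $\mathcal V$ determining $c$ and an instance $I_u$ with i.i.d. contexts distributed as $c$. Let $y'$ be the reward of arm $+x$ in $I_u$, drawn given $c$, and let $m(c)$ be its mean. Assume, uniformly in such $u$:*

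*(b) $T$ independent copies of $(\mathcal V,y)$ and $T$ independent copies of $(\mathcal V,y')$ are within total variation $O(n^{-2})$;*

*(c) $\mathbb E\,|\mathbb E[\xi\mid\mathcal V]-m(c)/\eta|=O(n^{-2})$ and $\mathbb E|m(c)|\ge\eta/(5n)$.*

*Then under (H), for every efficient policy and infinitely many $n$, some $I_u$ has $\mathrm{Reg}(T)>\eta T/(10n)$.*

*Proof.* Suppose that an efficient policy violates the conclusion. Run it, under its polynomial time limit, on $T$ independent triples. Index the arms by $k\in\{\pm1\}$ and return the reward $k_iy_i$. This matches the model, in which the reward of arm $-x$ has the law of $-y'$. Compute the score $T^{-1}\sum_i k_i\xi_i$.

The action $k_i$ depends on the current triple only through $c_i$. For Gaussian samples, the expected score is therefore $O(n^{-2})$ by (a).

For pancake samples with $|u_1|\ge1/n$, the expected score equals that of $T^{-1}\sum_ik_i\mathbb E[\xi_i\mid\mathcal V_i]$. This is a bounded function of the pairs $(\mathcal V_i,y_i)$ and the policy's randomness. By (b) and (c), its expectation is at least
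$$\frac{\mathbb E|m(c)|}{\eta}-\frac{\mathrm{Reg}(T)}{\eta T}-O(n^{-2})\ge\frac1{11n}.$$

Average $n^3$ independent scores and compare the result with $1/(20n)$. By Hoeffding's inequality, this separates the two cases with probability $1-o(1)$. A uniform $u$ has $|u_1|\ge1/n$ with probability $1-O(n^{-1/2})$, so (H) is contradicted. ∎

### B.3 Proof of Theorem 3

**The simulation.** Set
$$\rho=n^{-3}T^{-1/4},\qquad\eta=\rho/n^2,\qquad\sigma=n^{-3},\qquad\varepsilon=T^{-2}.$$
Independently of $X$, draw a uniform sign $\xi$ and a scalar $U$ with density $\varphi(U)=2\sin^2(\pi U)$ on $[1,2]$. With $e_1$ the first basis vector, output
$$\tilde x=UX+\rho\xi e_1,\qquad x=\frac{\tilde x}{\max(n,\|\tilde x\|)},\qquad z=\frac{(1,x\otimes x)}{\sqrt2},\qquad y\sim\mathcal N(\eta\xi,\sigma^2).$$
If $X$ is Gaussian, then $\tilde x\sim\mathcal N(\rho\xi e_1,U^2I)$ given $(U,\xi)$. The laws for the two signs are within total variation $\rho$, which gives (a).

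**The instance.** For $|u_1|\ge1/n$, define $I_u$ by
$$\beta_1=\frac{u}{nu_1},\qquad\beta_2=0,\qquad\theta=\sqrt2\,\big(n,\ -4n^3\delta^{-2}\,u\otimes u\big).$$
Then (C1) holds with $B=8n^4$. Let $\mathcal V=(\tilde x,J,Z_0,\xi\mathbf 1\{J=0\})$. The event
$$\mathcal T=\{|Z_0|\le\sqrt n,\ \|\tilde x\|\le n\}$$
is determined by $\mathcal V$ and has probability $1-e^{-\Omega(n)}$. Put $s=u^\top\tilde x=Ut+\rho\xi u_1$. On $\mathcal T$ we have $z^\top\theta=n(1-4s^2/\delta^2)$ and $x^\top\beta_1=s/(n^2u_1)$, and there are two cases.

- If $J=0$, then $|s|\le\varepsilon+\rho\le\delta/4$. Group 1 has probability $1-e^{-\Omega(n)}$, and $|x^\top\beta_1-\eta\xi|\le\varepsilon$.
- If $J\ne0$, then $|t|\ge\delta/2$ and $|s|\ge3\delta/4$. Group 2 has probability $1-e^{-\Omega(n)}$.

**The sign is nearly erased when $J\ne0$.** Fix $(J,Z_0)$ with $J\ne0$ and $|Z_0|\le\sqrt n$. In the coordinates $(Ut,UZ)$, the vector $UX$ has density
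$$p_t(s,Y)=\frac{\varphi(U)}{|t|}\,(2\pi U^2)^{-(n-1)/2}e^{-\|Y\|^2/(2U^2)},\qquad U=s/t.$$
Its logarithmic derivative in the direction $e_1$ is
$$\frac{u_1}{t}\Big(\frac{\varphi'(U)}{\varphi(U)}+\frac{\|Z\|^2-n+1}{U}\Big)-\frac{e_1^\top Z}{U}.$$
The second moment $\mathcal I$ of this expression is $O(n/t^2+1)=O(n^2)$.

Let $p_\pm$ be the translates of $p_t$ by $\pm\rho e_1$, and put $\bar\xi=\mathbb E[\xi\mid\mathcal V]$. The function $\sqrt\varphi$, extended by zero, is Lipschitz, so $\sqrt{p_t}$ has a square-integrable weak gradient. Therefore

$$
\mathbb E[\bar\xi^2\mid J,Z_0]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\rho^2\mathcal I\lesssim n^2\rho^2. \tag{8}
$$

**Conditions (b) and (c).** We compare the laws of $y$ and $y'$ given $\mathcal V$. On $\mathcal T\cap\{J=0\}$, their squared Hellinger distance is $O(\varepsilon^2/\sigma^2)+e^{-\Omega(n)}$.

On $\mathcal T\cap\{J\ne0\}$, the law of $y'$ is exponentially close to $\mathcal N(0,\sigma^2)$. The law of $y$ mixes $\mathcal N(\pm\eta,\sigma^2)$ with weights $(1\pm\bar\xi)/2$. Its $\chi^2$-divergence from $\mathcal N(0,\sigma^2)$ is
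$$\cosh(\eta^2/\sigma^2)-1+\bar\xi^2\sinh(\eta^2/\sigma^2)\lesssim(n\rho)^4+\bar\xi^2(n\rho)^2,$$
because $\eta/\sigma=n\rho$. By (8) and subadditivity, the squared Hellinger distance for $T$ copies is at most
$$CT\big\{\varepsilon^2n^6+(n\rho)^4+e^{-\Omega(n)}\big\}=O(n^{-6}).$$
This proves (b). The term $T\rho^4$ is the source of the exponent $3/4$.

For (c), the two cases above and (8) give
$$\mathbb E|\bar\xi-m/\eta|\lesssim\varepsilon/\eta+n\rho+e^{-\Omega(n)}=O(n^{-2}).$$
Hence $\mathbb E|m|/\eta\ge\Pr(J=0)-O(n^{-2})\ge1/(5n)$.

**Condition (C2).** Let $q$ be a cubic form with $\|q\|_F=1$. The two arms give the same value of $q^2$. In an orthonormal basis containing $u$, the coordinates of $X$ are independent, and their first six moments are Gaussian up to $o(1)$. Lemma 11 and $U\ge1$ give $\mathbb Eq(UX)^2\ge\mathbb Eq(X)^2\gtrsim1$.

The shift changes $q$ by at most $3\rho(2\|X\|+1)^2$, which is $o(1)$ in $L^2$. The event $\|\tilde x\|>n$ contributes $o(1)$ to $\mathbb Eq(\tilde x)^2$. Thus $\mathbb Eq(x)^2\gtrsim n^{-6}$, and (C2) holds with $\lambda=n^{-7}$.

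Lemma 10 now gives $\mathrm{Reg}(T)>T^{3/4}/(10n^6)$ on some $I_u$, for infinitely many $n$. By (1), the three regrets differ by at most $Te^{-\Omega(n)}$. ∎

### B.4 Proof of Theorem 4

We identify $\mathbb R^2$ with $\mathbb C$. A random complex multiplier blurs every nonzero point of a planar lattice in both directions, which lets us hide a two-dimensional shift.

By Lemma 12, there are finitely supported laws $\mathcal Q_+$ and $\mathcal Q_-$ on $\mathbb R^2$ with equal moments up to degree $\kappa$, such that $\xi\min(\omega_1,\omega_2)\ge1$ on the support of $\mathcal Q_\xi$. Let $\bar\omega\ge1$ bound $|\omega|$ on both supports.

**The simulation.** Set $\rho=n^{-3}$, $\varepsilon=n^{-5}$ and $\eta=\sigma=1$. Use two samples as the real and imaginary parts of $X\in\mathbb C^n$. Then $t,J,Z_0$ and $Z$ are complex as well. Draw $U\in\mathbb C$ with density $\varphi(U)\propto[(|U|^2-1)(4-|U|^2)]_+^{\kappa+2}$. Draw a uniform sign $\xi$ and then $\omega\sim\mathcal Q_\xi$. Output scalar arm features $\pm1$ and
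$$\tilde x=UX+\rho\omega e_1,\qquad\bar x=\frac{\tilde x}{\max(n,\|\tilde x\|)}\in\mathbb R^{2n},\qquad z=\frac{(1,\bar x,\bar x\otimes\bar x)}{\sqrt3},\qquad y\sim\mathcal N(\xi,1).$$
Condition (C2) holds with $\lambda=1$. If $X$ is Gaussian, the shift changes the law of $\tilde x$ by at most $\rho\bar\omega$ in total variation, which gives (a).

**The instance.** Define $\mathcal V$ and $\mathcal T$ as before. Let $\tilde\omega=n\,u^\top\bar x/(\rho u_1)\in\mathbb C$, which is linear in $\bar x$. The five groups have rewards $(\beta_1,\dots,\beta_5)=(1,-1,1,-1,-1)$ and logits
$$w_1=w_2=0,\qquad w_3=n\big\{(\bar\omega+1)^2-|\tilde\omega|^2\big\},\qquad w_4=w_3-n\tilde\omega_1,\qquad w_5=w_3-n\tilde\omega_2.$$
The logits are linear in $z$ with coefficient norms $O(n^{11})$, so (C1) holds with $B=n^{12}$. On $\mathcal T$ there are two cases.

- If $J=0$, then $|\tilde\omega-\omega|\le\varepsilon n^4\le1/2$, so $w_3\ge n$. If $\xi=1$, then $w_4,w_5\le w_3-n/2$. If $\xi=-1$, then $\max(w_4,w_5)\ge w_3+n/2$. Either way, $\beta_g=\xi$ with probability $1-e^{-\Omega(n)}$.
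- If $J\ne0$, then $|t|\ge\delta/2$ and $|\tilde\omega|\ge n^2$, so $w_3,w_4,w_5\le-n$. The law of $\beta_g$ is exponentially close to that of a uniform sign.

**The sign is nearly erased when $J\ne0$.** Fix $(J,Z_0)$ with $J\ne0$ and $|Z_0|\le\sqrt n$. The density of $UX$ is $p_t(s,Y)=|t|^{-2}\Phi(s/t,Y)$, where
$$\Phi(U,Y)=\varphi(U)\,(2\pi|U|^2)^{-(n-1)}e^{-\|Y\|^2/(2|U|^2)}.$$
A derivative of $\Phi$ of order $\kappa+1$ in a unit direction vanishes outside $1\le|U|\le2$. Inside, it is at most $C(n+\|Y\|^2)^{\kappa+1}$ times the Gaussian factor. Its $L^1$ norm is therefore $O(n^{\kappa+1})$. Since $1/|t|\le2\sqrt n$, the corresponding derivatives of $p_t$ have $L^1$ norm $O(n^{3(\kappa+1)/2})$.

Expand $p_t(\cdot-\rho\omega e_1)$ in $\omega$ to degree $\kappa$, with integral remainder. The polynomial part has the same average under $\mathcal Q_+$ and $\mathcal Q_-$. Hence the laws $p_\pm$ of $\tilde x$ given $\xi=\pm1$ satisfy
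$$\mathbb E\big[|\bar\xi|\ \big|\ J,Z_0\big]=\tfrac12\|p_+-p_-\|_1\lesssim(\rho n^{3/2})^{\kappa+1}\le n^{-2}/T.$$

Together with the two cases above, this shows that $(\mathcal V,y)$ and $(\mathcal V,y')$ are within total variation $O(n^{-2}/T)$. It also shows that $\mathbb E|\bar\xi-m|=O(n^{-2}/T)$. Since $\Pr(J=0)=(1+o(1))/(4n)$, conditions (b) and (c) hold.

Lemma 10 gives $\mathrm{Reg}(T)>T/(10n)$. On $\mathcal T$, the regular oracle plays the Bayes arm when $J=0$, and $|m|\le e^{-\Omega(n)}$ otherwise. So the regular regret is within $Te^{-\Omega(n)}$ of the Bayes regret, and (1) covers the strong regret. ∎

### B.5 Proof of Corollary 5

Theorem 2 gives $\alpha_2\le3/4$. In Theorems 3 and 4, $dKB/\lambda$ is bounded by a fixed power of $n$, while $\kappa$ is arbitrary. Hence $\alpha_2\ge3/4$ and $\alpha_5=1$. Adding groups with reward zero and logit $-n$ changes the hard instances by an exponentially small amount, so these lower bounds extend to larger $G$.

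The remaining claims are standard. Normalize $\theta_G=0$ and take a $1/T$-net of the parameters. Its logarithmic size is $O(Gd\log(BT))$, and it approximates $m$ uniformly within $O(1/T)$. Lemma 9 and (7) give regret $O(\sqrt{KGdT\log(BT)})$ with unlimited computation. For $G=1$, the exponent $1/2$ is attained efficiently (Abbasi-Yadkori et al., 2011). The usual two-point argument, with arms $\pm1$, $\sigma=1$ and a common reward parameter $\pm T^{-1/2}$, gives the lower bound $\Omega(\sqrt T)$ for every $G$. ∎

## C Proof for the Technical Lemmas

### C.1 Proof of Lemma 6

Since $V\succeq I$, we have $\|F(h)\|\le\|W\|_F$. Let $\mathbf m=(m,m^{(2)})\in[-1,1]^2$, and let $\varsigma$ be the step size in Algorithm 2. Projection does not increase the distance to $\mathbf m$, so consecutive iterates $h,h^+$ satisfy
$$2\varsigma\langle\mathbf m-h,F(h)\rangle\le\|\mathbf m-h\|^2-\|\mathbf m-h^+\|^2+\varsigma^2\|W\|_F^2.$$
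After telescoping, the average of $\langle\mathbf m-h,F(h)\rangle$ over the iterates is at most $2(1+\|W\|_F)/T^2$.

Let $\Psi_i=\mathrm{tr}(W_i^\top V_i^{-1}W_i)$ after $i$ updates. Since $V_i\succeq V_{i-1}$,
$$\Psi_i\le\Psi_{i-1}+2\langle\Delta,F(h)\rangle+\|\Delta\|^2\,\phi^\top V_i^{-1}\phi.$$
Given the history, the context, the arm and $h$, the vector $\Delta$ has mean $\mathbf m-h$ and bounded second moment. Also $\mathbb E\|W_i\|_F\lesssim T$. The middle terms therefore contribute at most a constant in total expectation.

Next, $\phi^\top V_i^{-1}\phi\le\log(\det V_i/\det V_{i-1})$, and these logarithms sum to $O(D)$. Thus the final potential satisfies $\mathbb E\Psi\lesssim D$. Finally,
$$\sum\langle\Delta,Q\rangle=\mathrm{tr}(\Omega^\top W)\le\sqrt{\Psi\cdot\mathrm{tr}(\Omega^\top V\Omega)}=\sqrt{\Psi\Big(\|\Omega\|_F^2+\sum\|Q\|^2\Big)}.$$
Take expectations and apply the Cauchy–Schwarz inequality. ∎

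### C.2 Proof of Lemma 7

Write $p=p(w)$, so that $f=pa+(1-p)b$. Validity gives $|a-\hat a|\le r_1$ and $|b-\hat b|\le r_2$, and hence $|ab|\le(R+1)^2\tau$. We also use $2|A|\le\tau+A^2/\tau$.

**Case $\iota=0$.** Here
$$f\psi=pa^2+(1-p)b^2+ab\ge f^2+ab.$$
If $R\le2$, then $ab\ge-9\tau$. Otherwise $v\le\tau$, and $ab=A-v\ge-|A|-\tau$. Either bound suffices.

**Case $\iota=1$.** Put $\hat p=p(\hat w)$ and $\hat f=\hat pa+(1-\hat p)b$. Define
$$\Gamma=(f-\hat f)\psi=(a-b)^2(p-\hat p)(w-\hat w),\qquad\chi=\frac{\hat f}{\sqrt{\hat p(1-\hat p)}}=e^{\hat w/2}a+e^{-\hat w/2}b.$$
The logistic function is increasing and $1/4$-Lipschitz, so $\Gamma\ge4(f-\hat f)^2$. It also satisfies $p'(t)\ge p'(\hat w)e^{-|t-\hat w|}$, the self-concordance property used by Bach (2010). Integrating, and using $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, gives
$$\Gamma\ge\frac{\hat p(1-\hat p)\psi^2}{1+L}.$$
Consequently $|\hat f\psi|\le|\chi|\sqrt{(1+L)\Gamma}\le\Gamma/2+(1+L)\chi^2/2$. Since $2(f-\hat f)^2\ge f^2-2\hat f^2$ and $\hat f^2\le\chi^2/4$,

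$$
f\psi=\Gamma+\hat f\psi\ge2(f-\hat f)^2-\tfrac12(1+L)\chi^2\ge f^2-(1+L/2)\chi^2. \tag{9}
$$

It remains to bound $\chi$. By the symmetry between the groups, assume that $R=|\hat a|/r_1$ and $\hat w=\log(v/\hat a^2)$. The ratio $\vartheta=a/\hat a$ satisfies $|\vartheta-1|\le1/R<1/2$, so $|\vartheta-1/\vartheta|\le3/R$. Using $ab=A-v$,
$$\mathrm{sgn}(\hat a)\,\chi=\sqrt v\,\vartheta+\frac{ab}{\vartheta\sqrt v}=\sqrt v\Big(\vartheta-\frac1\vartheta\Big)+\frac{A}{\vartheta\sqrt v}.$$
Now $\tau<v\le|A|+(R+1)^2\tau$ and $R>2$. Therefore
$$\chi^2\le\frac{18v}{R^2}+\frac{8A^2}{\tau}\lesssim\tau+\frac{A^2}{\tau}.$$
Substituting this in (9) completes the proof. ∎

### C.3 Proof of Lemma 8

Choose a grid value $\mu$ within $1/T$ of $\langle\beta_1+\beta_2,\ell_0\rangle$. Move $\beta_1$ along $\ell_0$, by at most $1/T$, to a vector $\beta_1'$ with $\langle\beta_1'+\beta_2,\ell_0\rangle=\mu$. Then $S'=\beta_1'+\beta_2$ and $P'=\beta_1'\beta_2$ are feasible in step 3, with objective value at most $\zeta_0=\|A\|_*+2/T$.

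Put $\tilde\ell=S'-S_\mu$ and $\tilde P=P'-P_\mu$. Then $\tilde\ell\perp\ell_0$ and $\|h_1\tilde\ell-\tilde P\|_*\le2\zeta_0$. The minimality in step 1 also gives
$$\|\tilde\ell\|\,\|h_1\ell_0-P_0\|_*\le2\zeta_0.$$
The forecast cancels from the cubic form
$$q=\tilde P\ell_0-P_0\tilde\ell=\tilde\ell\,(h_1\ell_0-P_0)-\ell_0\,(h_1\tilde\ell-\tilde P).$$
Hence $\|q\|_*\le4\zeta_0$, and the hypothesis gives $\|q\|_F\le4\zeta_0\sqrt{2/\lambda}$.

We now divide by $\ell_0$. Since $\ell_0(x')=0$ and $\tilde\ell(x')=\tilde\ell(x)$, the definition of $\beta_0$ gives
$$q(x)-q(x')=\ell_0(x)\,(\tilde P-\beta_0\tilde\ell)(x).$$
Viewing $q$ as a symmetric trilinear form, we also have
$$q(x)-q(x')=\ell_0(x)\,\big\{q(\ell_0,x,x)+q(\ell_0,x,x')+q(\ell_0,x',x')\big\}.$$
These are polynomial identities, so the factors multiplying $\ell_0(x)$ agree. It follows that
$$\big\|(\beta_1'-\beta_0)(\beta_2-\beta_0)-M_\mu\big\|_{\rm op}=\|\tilde P-\beta_0\tilde\ell\|_{\rm op}\le3\|q\|_F.$$

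A product of two linear forms has rank at most two. So all singular values of $M_\mu$ after the second are at most $3\|q\|_F$. Let $b_1$ and $b_2$ be the projections of $\beta_1'-\beta_0$ and $\beta_2-\beta_0$ onto $E_\mu^\perp$. Restricting the last display to $E_\mu^\perp$ gives
$$\tfrac12\|b_1\|\,\|b_2\|\le\big\|\tfrac12(b_1b_2^\top+b_2b_1^\top)\big\|_{\rm op}\le6\|q\|_F.$$

In step 5, choose $s_g$ within $1/T$ of $\Pi_{E_\mu}\beta_g$. The resulting pair has $\|\hat\beta_g-\beta_g\|\le\min(\|b_g\|,2)+2/T$. The product of these errors is at most $12\|q\|_F+C/T$, as required. ∎

### C.4 Proof of Lemma 9

This is a standard exponential-weights argument (see Juditsky et al., 2008). Conditionally on the history, the context and the arm, Hoeffding's lemma and $\sigma\le1$ give $\mathbb Ee^{t(y-m)}\le e^{t^2}$.

Put $\delta_l=\hat m^{l}-\hat m$ and $t_l=\delta_l(m-\hat m)/10$. Then $|t_l|\le0.4$ and $t_l^2\le\delta_l^2/25$, so
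$$\mathbb E\exp\Big\{\frac{(y-\hat m)^2-(y-\hat m^{l})^2}{20}\Big\}\le e^{t_l-\delta_l^2/25}\le e^{t_l-t_l^2}\le1+t_l.$$
The weighted average of the $t_l$ is zero. By Jensen's inequality, the logarithm of the total unnormalized weight therefore decreases in expectation by at least $\mathbb E(y-\hat m)^2/20$ in each round. It starts at $\log M$ and ends no lower than $-\sum(y-\hat m^{l})^2/20$. Subtracting $\mathbb E\sum(y-m)^2$ from both cumulative losses gives the lemma. ∎

### C.5 Two Facts about Polynomials

**Lemma 11.** *Let $X$ have independent coordinates. Suppose that, for $j=1,2,3$, every monic polynomial of degree $j$ in a single coordinate has second moment at least $\varsigma^{2j}$. Then $\mathbb Eq(X)^2\ge\varsigma^6\|q\|_F^2$ for every cubic form $q$.*

*Proof.* Expand $q$ in products of the coordinates' monic orthogonal polynomials. These products are orthogonal, and those of total degree three have second moment at least $\varsigma^6$. Their coefficients are the monomial coefficients of $q$, whose squares sum to at least $\|q\|_F^2$. ∎

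The last lemma is the dual form of an observation of Minsky and Papert (1969).

**Lemma 12.** *For every $\kappa$, there are finitely supported laws on $\{\min(\omega_1,\omega_2)\ge1\}$ and on $\{\min(\omega_1,\omega_2)\le-1\}$, with rational atoms and weights, whose moments agree up to degree $\kappa$.*

*Proof.* Map each rational point of the plane to its nonconstant monomials of degree at most $\kappa$. Consider the convex hulls of the images of $\{\min(\omega_1,\omega_2)>0\}$ and $\{\min(\omega_1,\omega_2)<0\}$.

Suppose that these hulls are disjoint. By separation and continuity, some nonzero polynomial is nonnegative on the first region and nonpositive on the second. Write it as $\omega_2^jH(\omega_1,\omega_2)$ with $H(\cdot,0)\not\equiv0$, and choose $r>0$ with $H(\pm r,0)\ne0$. The polynomial changes sign across the horizontal axis at $(r,0)$, so $j$ is odd. It does not change sign at $(-r,0)$, so $j$ is even. This is a contradiction.

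The hulls therefore meet, which gives two finitely supported laws with equal moments. Their weights solve a feasible rational linear program and can be taken rational. Multiplying all atoms by a large integer gives the required margins. ∎
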